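# The Inference of Regular LISP Programs from Random Examples

Claude

*Autonomous unpublished manuscript*

*Abstract*—Regular LISP programs are shown to be inferable from uniformly random S-expressions, without queries and without assuming that the program is typical. Let the target have \(n\) components, and let it return a value with at most \(m\) leaves on every input with at most \(N\) atoms. From random examples with \(N\) atoms, an algorithm constructs, with high probability, a LISP program (not necessarily regular) that agrees with the target on all but a fraction \(\epsilon\) of the inputs of that size. The time is polynomial in \(n,m,N\), and \(1/\epsilon\) if the target's predicates have bounded depth, and quasi-polynomial otherwise. Under cryptographic assumptions, polynomial time is impossible for unrestricted predicates, and it is also impossible when the examples are random lists.

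## I. INTRODUCTION

Suppose that a user draws some S-expressions at random and writes beside each the output that a program should give. The user does not know how the synthesizer works and makes no attempt to help it. Can the program be found quickly?

Biermann [1] began with this question and introduced the regular LISP programs in order to study it. He showed that the computation of such a program can be read from its input and output, and he gave an enumerative algorithm that converges to the target. The enumeration takes exponential time, and its insensitivity to the choice of examples was supported by experiments.

There is good reason to expect that nothing faster exists. A regular program can run a finite automaton along a list. Under cryptographic assumptions, automata cannot be learned efficiently from random examples [2], even uniformly distributed ones [3].

This paper shows that the obstacle disappears when the examples are uniformly random *S-expressions*. Let \(P\) be a regular program with \(n\) components which, on every input with at most \(N\) atoms, is defined and returns at most \(m\) leaves. Our synthesizer has the following properties.

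1) It sees only independent, uniformly random inputs with \(N\) atoms, together with their outputs.
2) For every such \(P\), with probability at least \(1-\epsilon\), it prints a LISP program that is correct on all but a fraction \(\epsilon\) of these inputs.
3) It takes time \((nmN/\epsilon)^{O(d^2)}\) if the predicates of \(P\) look at most \(d\) levels into their argument, and time \(2^{O(\log^3(nmN/\epsilon))}\) for arbitrary predicates.

The criterion in 2) is that of Valiant [4], for a fixed distribution. The printed program need not be regular or minimal, and nothing is claimed about its behavior on larger inputs.

Earlier efficient methods need help of some kind. Summers [5] starts from a carefully graded sequence of examples. Lemay, Maneth, and Niehren [6] learn top-down tree transducers from samples that contain a characteristic set, and Angluin [7] uses queries. Results for random data assume that the automaton is partly random [8] or that its states are easily told apart [9]. Closer to the present work are the observation that correlated examples can make learning easier [10], and the learning of hidden Markov models when further continuations of a given prefix can be requested [11], [12]. Here no continuation can be requested. We show that those which happen to lie in a random tree are enough.

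Several tools are borrowed. The recovery of traces is from [1]; it supplies what is now called origin information [13]. The successive projections of Section VI follow the tensor-train method [14] and a related method in quantum tomography [15]. Estimating a subspace from two independent observations of one hidden vector appears in [16].

## II. AN OUTLINE OF THE METHOD

Consider the program that reverses an S-expression. From the example \(((a\cdot b)\cdot c)\to(c\cdot(b\cdot a))\) we can tell every operation that it performed. We cannot tell which component performed it. In a less transparent program, two components may act alike for a long time before they differ.

We represent a component by a vector that describes all of its future behavior. The vectors occurring at one depth of the input span a space of small dimension, and we find these spaces from the bottom upward. One path below a node gives a noisy measurement of the vector at that node. Averaging such measurements reveals only the mean vector. Two paths with a common beginning also reveal second moments.

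Most second moments cannot be observed, since two paths in one tree must agree about what they both see. Two facts overcome this difficulty. First, linear algebra shows that few of the path segments along which information has been lost can occur *in the same tree*. Second, any set of segments with this property has probability exponentially small in their length. Segments of logarithmic length therefore suffice for bounded predicates, and these can all be examined.

Section III recalls traces. Sections IV and V prove the two facts, and Section VI gives the synthesizer. Section VII gives the negative results.

## III. REGULAR PROGRAMS AND THEIR TRACES

An S-expression is an atom or a *pair* of S-expressions. As in [1], the atoms of an input are distinct and different from NIL, so only the shape of an input matters. A node is named by its *address*, the sequence of CAR and CDR moves leading to it.

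A semiregular program has components

\[
(F_i\,X)=(\mathrm{COND}\,(p_1\,f_1)\cdots(p_{k-1}\,f_{k-1})\,(\mathrm T\,f_k)).
\]

Each \(p_j\) asks whether the node at some address is an atom. The length of this address is the *depth* of \(p_j\). Within a component, each address extends the preceding one. Each \(f_j\) is one of

\[
\mathrm{NIL},\quad X,\quad (F_h(\mathrm{CAR}\,X)),\quad (F_h(\mathrm{CDR}\,X)),\quad (\mathrm{CONS}(F_h\,X)(F_{h'}\,X)).
\]

CAR and CDR are undefined on atoms. The program is *regular* if the following hold in every evaluation.

1) The tree of consecutive CONS operations beginning at any CONS is finite. Its leaves include both a CAR and a CDR, or include \(X\), or are all NIL.
2) No CAR or CDR leads directly to NIL or to a CONS tree whose leaves are all NIL.

The *trace* \(t(X,Y)\) is the following tree of operations. It is `nil` if \(Y\) is NIL, and `id` if \(Y\) is the atom \(X\). It is `car` followed by \(t((\mathrm{CAR}\,X),Y)\) if \(X\) is a pair and \(Y\) contains atoms of \(X\), all from \((\mathrm{CAR}\,X)\). The case of `cdr` is symmetric. Otherwise it is `cons` with subtrees \(t(X,(\mathrm{CAR}\,Y))\) and \(t(X,(\mathrm{CDR}\,Y))\).

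**Lemma 1** ([1, Theorem 2] and its proof): Let \(P\) be regular. Expand each use of the identity on a pair by the three-component copying program, whose only test is (ATOM \(X\)). If \((P\,X)=Y\), then the tree of operations performed is \(t(X,Y)\).

A *call* begins at the root of the trace or just after a `car` or `cdr`. It takes place at a known node of \(X\). Its *piece* is the part of the trace from there down to the next operations other than `cons`. For example, each call of the reversing program at a pair has the piece `cons(cdr, car)`. A *choice* is the position of a `car` or `cdr` leaf in a piece, together with that move. Each call is identified by the choices that lead to it.

From now on \(P,n,m,N\) are as in Section I, and \(0<\epsilon\le1/2\). Calls at the same depth of the input produce disjoint parts of the output, so there are at most \(m\) of them.

Put \(\Lambda=\lceil\log_2(nmN/\epsilon)\rceil\). We treat two cases together. In the *bounded case*, \(d\ge1\) is a given bound on the depth of the predicates. In the *general case* there is no such bound, and we put \(d=C_3\Lambda\). The other parameters are

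\[
r=(n+3)N^2,\quad B=2m^3N^2,\quad \zeta=2^{-C_1\Lambda},\quad \eta=\frac{\zeta^4}{8N},\quad \gamma=\frac{\eta}{4r^3},
\]
\[
t=C_2\Lambda,\qquad \ell=16dt,\qquad b=C_4\sqrt{N\Lambda},\qquad s=C_5d^2\Lambda .
\]

Here \(C_1,\dots,C_6\) are large absolute integers, chosen in this order. Our goal is running time \(2^{O(s)}\).

If \(N<C_6d^2\Lambda\), there are fewer than \(4^N=2^{O(s)}\) inputs. With probability at least \(1-\epsilon\), all of them appear among \(2^{O(s)}\) examples, and a table can be printed. We therefore assume that \(N\ge C_6d^2\Lambda\). In particular, \(s,\ell\le N/4\).

## IV. RANDOM S-EXPRESSIONS

It is convenient to calculate with the *coin-tossing* S-expression, in which each node is independently an atom or a pair with probability \(1/2\). It is finite with probability one. Its number \(Z_h\) of nodes at depth \(h\) satisfies

\[
\mathbb E Z_h=1,\qquad \mathbb E Z_h^2=h+1,\qquad \frac1{h+1}\le\Pr(Z_h>0)\le\frac2{h+2}. \tag{1}
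\]

The lower bound follows from the two moments. The upper bound follows from the recurrence \(q_{h+1}=q_h-q_h^2/2\) for the survival probability.

A *pattern* is an S-expression in which some leaves are *open* and stand for arbitrary subexpressions. The coin-tossing expression matches a pattern \(\pi\) with probability \(\mathrm{wt}(\pi)=2^{-k}\), where \(k\) is the number of nodes of \(\pi\) that are not open. Write \(\mathrm{wt}(\pi)R(\pi)\) for the probability that a uniform input with \(N\) atoms matches \(\pi\).

**Lemma 2:** The number \(R(\pi)\) is computable in polynomial time and is at most \(4N^2\). There is an \(R_0=2^{-O(\Lambda)}\) such that \(R(\pi)\ge R_0\) whenever \(\pi\) has at most \(N/2\) pairs and between \(1\) and \(2b\) open leaves.

The proof is in the Appendix.

The *view* of a node is the pattern obtained from its subexpression by making the nodes \(d+1\) levels down open. The *track* of a node lists the views and moves on the path from the root to that node. Its length is the number of moves. The pattern of a track is the union of its views, each in its proper place. A track is determined by its pattern and its address.

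Let \(\mu(x)\) be the weight of the pattern of a track \(x\). If \(x\) begins with the view \(\nu\), put \(w(x)=\mu(x)/\mathrm{wt}(\nu)\). The ancestors of a node see nothing below it that lies outside its own view. Hence

\[
\mu(ux)=\mu(u)w(x) \tag{2}
\]

whenever \(x\) begins with the last view of \(u\). Counting expected numbers of nodes gives, for tracks of any fixed length,

\[
\sum_{u\text{ ends with }\nu}\mu(u)=\mathrm{wt}(\nu),\qquad
\sum_{x\text{ begins with }\nu}w(x)\le\text{the number of leaves of }\nu. \tag{3}
\]

Thus \(\mu\) is a probability distribution on the tracks of each length. It is the usual spine distribution [17]: the address is uniform, and the subexpressions beside the path and at its end are independent coin-tossing expressions.

A *leg* is a track of length \(\ell\). A track or view is *small* if its pattern has at most \(s\) pairs. There are \(2^{O(s)}\) small tracks. Every track can be cut at depths \(\ell,2\ell,\dots\) into legs and a shorter remainder. It is *admissible* if

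1) these legs and the remainder are small, and
2) the pattern of each initial part has at most \(N/4\) pairs and between \(1\) and \(b\) open leaves.

The synthesizer can test admissibility.

A view is *unsafe* if the first \(d\) moves of some predicate of \(P\) of depth greater than \(d\) lead to a node of the view. A track is *safe* if none of its views is unsafe. The synthesizer cannot test safety. In the bounded case everything is safe. In the general case the unsafe views have total weight at most \(n2^{-d}\), because the deep predicates of a component share their first \(d\) moves.

**Lemma 3:** With probability at least \(1-\epsilon/2\), every node of a uniform input with \(N\) atoms has an admissible and safe track.

This is also proved in the Appendix. We turn to the property of random trees on which the method rests. For a set \(\mathcal Z\) of tracks of equal length, let \(\omega(\mathcal Z)\) be the largest number of its members that occur together in one S-expression.

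**Theorem 1:** If the tracks in \(\mathcal Z\) have length \(16di\), then \(\mu(\mathcal Z)\le2^{-i}\omega(\mathcal Z)\).

**Proof:** The case \(i=0\) is clear. Let \(i\ge1\), put \(a=16d\), and let \(X\) be a coin-tossing expression.

For a node \(y\) of depth \(a\), let \(\mathcal Z_y\) consist of the tracks of length \(16d(i-1)\) that would complete a member of \(\mathcal Z\) if an expression containing them were substituted at \(y\). This is well defined, since the first view of such a track determines all that the ancestors of \(y\) see at or below \(y\). The set \(\mathcal Z_y\) depends only on the part of \(X\) outside the subexpression at \(y\). By independence and induction,

\[
\mu(\mathcal Z)=\mathbb E\sum_y\mu(\mathcal Z_y)\le2^{-(i-1)}\,\mathbb E\sum_y\omega(\mathcal Z_y).
\]

Group the nodes \(y\) into families according to their ancestor at depth \(a-d\). Let \(K\) be the size of the largest family, or zero if there is none. A substitution at \(y\) changes no view on the track of a node in another family. We may therefore choose one node \(y\) from each family and substitute at all of them simultaneously, obtaining \(\omega(\mathcal Z_y)\) members of \(\mathcal Z\) through each. Choosing the best node in each family shows that

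\[
\sum_y\omega(\mathcal Z_y)\le K\,\omega(\mathcal Z).
\]

Now \(K^2\) is at most the sum of the squared family sizes, so (1) gives \(\mathbb EK^2\le d+1\le2d\). Also \(\Pr(K>0)\le1/(8d)\). By the Cauchy–Schwarz inequality, \(\mathbb EK\le1/2\). This completes the proof.

## V. THE BEHAVIOR OF A PROGRAM AS A VECTOR

A *history* is a track in which each move has been refined to a choice. A *record* is a history followed by a piece. Histories and records inherit the weights \(\mu\) and \(w\) of their tracks. By Lemma 1, the record of every call can be read from an example.

At a node with a safe view, the predicates of depth at most \(d\) are determined by the view. The deeper predicates are undefined there, and so are not reached. Consequently a safe track determines the calls at its last node, together with their components and pieces. An admissible track occurs in an input with at most \(N\) atoms, obtained by turning its open leaves into atoms.

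Define \(\Phi(\xi)=1\) if \(\xi\) is the record of a call of \(P\) and its track is admissible and safe. Otherwise put \(\Phi(\xi)=0\). At most \(m\) records on any one track have value 1. The histories of these records are called *live*.

Let \(\mathcal H\) be the real Hilbert space of functions on records with \(\|f\|^2=\sum\mu(\xi)f(\xi)^2\). Let \(\mathcal H_\nu\) be the corresponding space for records beginning with \(\nu\), with \(w\) in place of \(\mu\). If the history \(\alpha\) ends with \(\nu\), the *residual* \(f_\alpha\in\mathcal H_\nu\) is given by \(f_\alpha(\xi)=f(\alpha\xi)\).

The *state* of a live history consists of

1) its length, its last view, and the component called,
2) the numbers of pairs and of open leaves in its pattern, and
3) the number of pairs in the pattern of its remainder.

The state, the next choice, and the next view determine whether the extended history is live, and if so they determine its state. Thus \(\Phi_\alpha\) depends only on the state \(\sigma\) of \(\alpha\), and we write it as \(\Phi_\sigma\). There are \(2^{O(s)}\) states. At a depth divisible by \(\ell\), at most \(r\) of them have any given view.

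Let \(\mu(\sigma)\) be the total weight of the live histories with state \(\sigma\). By (3), at any one depth,

\[
\sum_{\sigma\text{ has view }\nu}\mu(\sigma)\le m\,\mathrm{wt}(\nu),\qquad \|\Phi_\sigma\|^2\le2mN^2. \tag{4}
\]

Fix a depth \(j\ell\) with \(j\ge1\). Suppose that closed subspaces \(W_\nu\subseteq V_\nu\subseteq\mathcal H_\nu\) are given for the small views. For a state \(\tau\) at this depth, let \(g_\tau\) be the orthogonal projection of \(\Phi_\tau\) on the appropriate \(V_\nu\). Let \(Q\) denote projection on the orthogonal complement of the appropriate \(W_\nu\). We seek a condition under which the vectors \(Qg_\tau\) are short.

Let \(z,z'\) be small legs with the same first view \(\nu\), and let \(c,c'\) be sequences of choices along them. Put

\[
C_{c,c'}(z,z')=\sum_\sigma\frac{\mu(\sigma)}{\mathrm{wt}(\nu)}\;g_{\sigma zc}\;g_{\sigma z'c'}^{\,\top}. \tag{5}
\]

The sum is over states of depth \((j-1)\ell\) with view \(\nu\). Here \(\sigma zc\) is the state reached along \(z\) with choices \(c\), and \(g_{\sigma zc}=0\) if this extension is not live.

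Let \(C(z,z')\) be the matrix formed by placing all the blocks (5) side by side. Its range lies in the span of the \(g_\tau\) belonging to the last view of \(z\), so its rank is at most \(r\). For matrices, \(\|\cdot\|\) is the operator norm and \(\|\cdot\|_F\) is the Frobenius norm.

**Theorem 2:** Let \(\mathcal G\) be a set of small legs such that \(\|QC(z,z')\|\le3\gamma\) whenever two different members \(z,z'\) occur together in some S-expression. Let \(\beta\) be the total \(\mu\)-weight of the other small legs. Then

\[
\sum_\tau\mu(\tau)\|Qg_\tau\|^2\le\eta+B\,(r2^{-t}+\beta).
\]

**Proof:** For a small leg \(z\) with first view \(\nu\), form a matrix \(A_z\) with one column for each \(\sigma\) in (5). This column is

\[
\sqrt{\mu(\sigma)/\mathrm{wt}(\nu)}\;\bigl(Qg_{\sigma zc}\bigr)_c ,
\]

with the vectors for the different \(c\) placed one above another. At most \(m\) of these vectors are nonzero. By (2) and (4),

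\[
\sum_\tau\mu(\tau)\|Qg_\tau\|^2=\sum_z\mu(z)\|A_z\|_F^2,\qquad \|A_z\|_F^2\le B. \tag{6}
\]

Let \(\mathcal Z\) consist of the \(z\in\mathcal G\) with \(\|A_z\|_F^2>\eta\). We claim that \(\omega(\mathcal Z)\le r\).

Suppose that \(r+1\) members occur together. They have the same first view, so their matrices have the same set of at most \(r\) column indices. For two of them, the blocks of \(A_zA_{z'}^\top\) are \(QC_{c,c'}(z,z')Q\). Therefore

\[
\|A_zA_{z'}^\top\|\le\|QC(z,z')\|_F\le3\gamma\sqrt r .
\]

The largest singular value of \(A_z\) is at least \(\sqrt{\eta/r}\). Let \(v_z\) be a corresponding unit right singular vector. Applying \(A_zA_{z'}^\top\) between the two left singular vectors gives

\[
|\langle v_z,v_{z'}\rangle|\le3\gamma r^{3/2}/\eta<1/r .
\]

The Gram matrix of the \(r+1\) vectors \(v_z\) is thus strictly diagonally dominant. They are linearly independent, which is impossible in dimension at most \(r\).

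The claim and Theorem 1 give \(\mu(\mathcal Z)\le r2^{-t}\). In (6), the legs of \(\mathcal G\setminus\mathcal Z\) contribute at most \(\eta\), and the rest contribute at most \(B(r2^{-t}+\beta)\). This completes the proof.

## VI. PROGRAM SYNTHESIS

The synthesizer has two parts. Algorithm S1 approximates \(\Phi\), and Algorithm S2 converts the approximation into a program.

### A. Approximating the Behavior

We construct finite-dimensional spaces \(W_{j,\nu}\) for decreasing \(j\). Given the spaces for \(j+1\), let \(V_{j,\nu}\) consist of the \(f\in\mathcal H_\nu\) with the following properties.

1) On records whose track is small and shorter than \(\ell\), the function \(f\) is arbitrary.
2) For each small leg \(z\), ending with \(\nu'\), and each sequence \(c\) of choices along it, the residual \(f_{zc}\) lies in \(W_{j+1,\nu'}\).
3) On all other records, \(f\) is zero.

For a record \(\xi\), let \(k_\xi\in V_{j,\nu}\) be the vector such that \(\langle k_\xi,f\rangle=f(\xi)\) for all \(f\in V_{j,\nu}\). The projection of a finitely supported \(f\) on \(V_{j,\nu}\) is then

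\[
\sum_\xi w(\xi)f(\xi)k_\xi . \tag{7}
\]

Let \(\kappa(x)\) be the supremum of \(\|k_\xi\|^2\) over the records on a track \(x\). In the sum \(\sum_xw(x)\kappa(x)\), each track under 1) contributes 1. The tracks beginning with a given small leg together contribute at most the dimension of the space in 2). Hence, if these dimensions are \(2^{O(s)}\),

\[
\sum_xw(x)\kappa(x)=2^{O(s)}. \tag{8}
\]

A leg is *rich* if at least two of the subexpressions beside its path contain open leaves of its pattern. A *fork* is an ordered pair of different small rich legs that occur together. Write \(z\cup z'\) for the union of their patterns.

From one example we form an estimate \(Y(z,z')\) of \(C(z,z')\). Consider every pair of calls whose tracks are admissible and whose records have the forms

\[
\alpha\,zc\,\xi\qquad\text{and}\qquad\alpha\,z'c'\,\xi',
\]

with a common history \(\alpha\) of length \((j-1)\ell\). Let \(\pi\) be the union of the patterns of their tracks. For each such pair, add

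\[
\frac{k_\xi\,k_{\xi'}^\top}{\mathrm{wt}(z\cup z')\,R(\pi)} \tag{9}
\]

to the block \((c,c')\) of \(Y(z,z')\).

The pattern \(\pi\) has at most \(N/2\) pairs and at most \(2b\) open leaves. It has at least one open leaf, since the second path enters only one of the subexpressions beside \(z\). Thus \(R(\pi)\ge R_0\) for *every* pair of admissible tracks of this form.

**Algorithm S1:**

*Input:* Random examples.
*Output:* A function \(\hat\Phi\in\mathcal H\).

1) Put \(W_{j,\nu}=0\) for \(j\ell>N/4\).
2) For the remaining \(j\ge1\), in decreasing order, do the following.
   a) For each fork, average \(Y(z,z')\) over \(2^{O(s)}\) new examples to obtain \(\hat C(z,z')\).
   b) Take the \(r\) leading left singular vectors of each \(\hat C(z,z')\), or all of them if there are fewer.
   c) Let \(W_{j,\nu}\) be the span of these vectors over the forks whose first leg ends with \(\nu\).
3) For each small \(\nu\), estimate the projection on \(V_{0,\nu}\) of the part of \(\Phi\) beginning with \(\nu\). An example with root view \(\nu\) contributes \(\sum k_\xi/(\mathrm{wt}(\nu)R(\pi))\), summed over its calls with admissible tracks, where \(\xi\) is the record and \(\pi\) is the pattern of its track. Other examples contribute zero. The averages over \(2^{O(s)}\) new examples form \(\hat\Phi\).

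The dimension of \(W_{j,\nu}\) is at most \(r\) times the number of forks. This bound does not depend on earlier dimensions or on the sample size, so (8) holds uniformly in \(j\).

**Lemma 4:** With probability at least \(1-\epsilon/2\), Algorithm S1 gives \(\|\hat\Phi-\Phi\|\le\zeta^2\).

**Proof:** Fix \(j\ge1\) and the outcome of the earlier rounds. Let \(z,z'\) be a fork with first view \(\nu\).

*The mean.* Let \(u,x,x'\) be the tracks of \(\alpha,\xi,\xi'\) in (9). The tracks \(x\) and \(x'\) lie in disjoint subexpressions. As in (2),

\[
\mathrm{wt}(\pi)=\mathrm{wt}(z\cup z')\,\lambda(u,x,x'),\qquad
\lambda(u,x,x')=\frac{\mu(u)}{\mathrm{wt}(\nu)}\,w(x)\,w(x').
\]

The probability that an example matches \(\pi\), divided by the denominator of (9), is therefore \(\lambda(u,x,x')\). When both full tracks are safe, the records observed on them are exactly those on which \(\Phi=1\). By (7), the expected sum of these terms is \(C(z,z')\). In the bounded case there are no other terms.

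*The variance.* An example contains at most \((mN)^2\) pairs of calls, and at most \(m^2\) on a given pair of tracks. The Cauchy–Schwarz inequality gives

\[
\mathbb E\|Y\|_F^2\le\frac{m^4N^2}{\mathrm{wt}(z\cup z')R_0}\sum_{u,x,x'}\lambda(u,x,x')\kappa(x)\kappa(x')=2^{O(s)},
\]

by (3) and (8). By Chebyshev's inequality, \(2^{O(s)}\) examples ensure that \(\|\hat C-\mathbb EY\|\le\gamma/2\) for all forks, except with probability \(\epsilon/(4N)\).

*Unsafe tracks.* In this paragraph consider only tracks of length at most \(N\) whose views are small. Put \(U=0\) in the bounded case and \(U=nN(N+1)^22^{-d}\) in the general case. The unsafe tracks have total \(\mu\)-weight at most \(U\). To see this, fix the length and the position of an unsafe view, and apply (3).

Call a view \(\nu\) *doubtful* if either of the following sums exceeds \(\sqrt U\):

- the sum of \(\mu(u)/\mathrm{wt}(\nu)\) over unsafe \(u\) ending with \(\nu\);
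- the sum of \(w(x)\) over unsafe \(x\) beginning with \(\nu\).

By Markov's inequality, the doubtful views have weight at most \(2\sqrt U\).

Let \(\mathcal G\) consist of the small, rich, safe legs that neither begin nor end with a doubtful view. By (1), each subexpression beside a leg contains an open leaf with probability at least \(1/(2d)\), independently of the others. Considering the two halves of the leg shows that the legs that are not rich have weight at most \(2e^{-4t}\). With (3), the small legs outside \(\mathcal G\) thus have weight

\[
\beta\le2e^{-4t}+5N\sqrt U .
\]

For a fork in \(\mathcal G\), the triples \((u,x,x')\) with an unsafe member have \(\lambda\)-weight at most \(3N^2(N+1)^2\sqrt U\). To bound their effect, apply \(\mathbb EY-C\) between a unit vector \(f\) and a unit vector \(f'=(f'_{c,c'})\). Let \(\bar f(x)\) be the supremum of \(|f|\) over the records on \(x\). Define \(\bar f'(x')\) in the same way, with the supremum also taken over \(c,c'\). The result has absolute value at most

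\[
m^2\sum_{\text{unsafe triples}}\lambda(u,x,x')\,\bar f(x)\,\bar f'(x').
\]

Since \(\sum\lambda\bar f^{\,2}\bar f'^{\,2}\le1\), the Cauchy–Schwarz inequality bounds this by \(2^{O(\Lambda)}U^{1/4}\). The choice of \(C_3\) makes it at most \(\gamma/2\).

*The accumulation of error.* We now have \(\|\hat C-C\|\le\gamma\) for all forks in \(\mathcal G\). Since \(C\) has rank at most \(r\), singular value number \(r+1\) of \(\hat C\) is at most \(\gamma\). Allowing another \(\gamma\) for numerical error in step 2b), we obtain \(\|Q\hat C\|\le2\gamma\), and hence \(\|QC\|\le3\gamma\). Theorem 2 and the choices of \(C_2\) and \(C_3\) give

\[
\sum_\tau\mu(\tau)\|Qg_\tau\|^2\le2\eta .
\]

Let \(e_j\) be the sum, over states \(\tau\) of depth \(j\ell\), of \(\mu(\tau)\) times the squared distance from \(\Phi_\tau\) to its space \(W_{j,\nu}\). By the definition of \(V_{j,\nu}\) and (2), the same sum for the distance to \(V_{j,\nu}\) is exactly \(e_{j+1}\). The Pythagorean theorem gives

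\[
e_j\le e_{j+1}+2\eta .
\]

No live history is longer than \(N/4\), so \(e_1\le2N\eta=\zeta^4/4\). Thus \(\Phi\) is within \(\zeta^2/2\) of the projection estimated in step 3).

By (7), the safe terms in step 3) have this projection as their mean. Testing against a unit vector as above shows that the unsafe terms change the mean by at most \(m\sqrt U\le\zeta^2/4\). By (8), the second moment is \(2^{O(s)}\). The sampling error is therefore at most \(\zeta^2/4\), except with probability \(\epsilon/4\). This completes the proof.

### B. Writing the Program

A *routine* at depth \(i\) consists of a view, a piece, and a table. For each choice \(c\) in the piece and each small view \(\nu'\) that can follow, the table names either a routine at depth \(i+1\) with view \(\nu'\) or the *empty routine*. Views that are not small lead to the empty routine.

A routine \(M\) defines a function \(\Psi_M\) on records. Its value is 1 if following the record through the tables leads to a routine with the record's piece, and 0 otherwise. The empty routine defines the zero function and is available at every depth and view.

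**Algorithm S2:**

*Input:* The function \(\hat\Phi\) and \(2^{O(s)}\) new examples.
*Output:* A LISP program.

1) For \(i=\lfloor N/4\rfloor,\dots,0\), create a routine \(M_\alpha\) for each observed call of depth \(i\) with an admissible track, where \(\alpha\) is its history. Give it the observed view and piece. In position \((c,\nu')\) of its table, place the available routine whose function is nearest to \(\hat\Phi_{\alpha c\nu'}\).
2) For each small root view \(\nu\), select the available routine of depth zero whose function is nearest to \(\hat\Phi_\nu\).
3) Print one LISP function for the root and one for each choice in each routine. The function determines the view of its argument by ATOM tests, finds the indicated routine, and performs its piece. For the empty routine it returns NIL.

Let \(\Psi\in\mathcal H\) be the function defined by the selections in step 2).

**Lemma 5:** Suppose that \(\|\hat\Phi-\Phi\|\le\zeta^2\). Then, with probability at least \(1-\epsilon/2\),

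\[
\|\Psi-\Phi\|\le4N\zeta\sqrt B+2\zeta^2 .
\]

**Proof:** Call a live history \(\alpha\) *accurate* if \(\|\hat\Phi_\alpha-\Phi_\alpha\|\le\zeta\). At any one depth,

\[
\sum_\alpha\mu(\alpha)\|\hat\Phi_\alpha-\Phi_\alpha\|^2\le\zeta^4,
\]

so the other live histories have weight at most \(\zeta^2\).

Let \(S=2^{O(s)}\) bound the number of states. Call a state *frequent* if its accurate histories have weight at least \(\zeta^2/S\). At each depth, the remaining states have weight at most \(2\zeta^2\). An example has at most \(m\) calls at a given depth. By Lemma 2, it therefore contains an accurate history of a given frequent state with probability at least \(\zeta^2R_0/(Sm)\). With the stated probability, the sample contains one for every frequent state. Assume that it does.

For a history \(\alpha\), let \(\Delta(\alpha)\) be the distance from \(\Phi_\alpha\) to the nearest function of a routine available at its depth and view. This depends only on the state of \(\alpha\), and it is zero if \(\alpha\) is not live. Put

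\[
E_i^2=\sum_{\alpha\text{ of length }i}\mu(\alpha)\Delta(\alpha)^2 .
\]

Let \(\alpha\) be an accurate history in the sample. The routine \(M_\alpha\) has the correct piece. For each extension \(\alpha'=\alpha c\nu'\), the routine placed in its table is within

\[
\Delta(\alpha')+2\|\hat\Phi_{\alpha'}-\Phi_{\alpha'}\|
\]

of \(\Phi_{\alpha'}\). Minkowski's inequality gives

\[
\Delta(\alpha)\le\|\Psi_{M_\alpha}-\Phi_\alpha\|\le\Bigl(\sum_{\alpha'}\frac{\mu(\alpha')}{\mu(\alpha)}\Delta(\alpha')^2\Bigr)^{1/2}+2\zeta .
\]

The first and last expressions depend only on the state. The inequality between them thus holds for all histories with frequent states. For the other histories, the empty routine and (4) give \(\Delta(\alpha)\le\sqrt B\). The live histories of one length have weight at most \(m\), so a second application of Minkowski's inequality gives

\[
E_i\le E_{i+1}+2\zeta\sqrt m+\zeta\sqrt{2B}\le E_{i+1}+4\zeta\sqrt B .
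\]

Since \(E_i=0\) for \(i>N/4\), we have \(E_0\le4N\zeta\sqrt B\). The selection at the root adds at most \(2\|\hat\Phi-\Phi\|\). This completes the proof.

### C. The Main Result

**Theorem 3:** Let \(P\) be a regular LISP program with at most \(n\) components. Suppose that on every input with at most \(N\) atoms, \(P\) is defined and its value has at most \(m\) leaves. There is an algorithm that receives \(n,m,N\), a number \(0<\epsilon\le1/2\), and independent examples \((X,(P\,X))\), with \(X\) uniform among the inputs with \(N\) atoms. With probability at least \(1-\epsilon\), it prints a LISP program \(P'\) such that, for \(X\) with the same distribution,

\[
\Pr[(P'X)\ne(P\,X)]\le\epsilon .
\]

Its running time and its number of examples are

1) \((nmN/\epsilon)^{O(d^2)}\), if it is also given a bound \(d\ge1\) on the depth of the predicates of \(P\), and
2) \(2^{O(\log^3(nmN/\epsilon))}\) in general.

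**Proof:** Small \(N\) was treated in Section III. Otherwise run S1 and S2. By Lemmas 4 and 5 and the choice of \(C_1\), with probability at least \(1-\epsilon\),

\[
4N^2\|\Psi-\Phi\|^2\le\epsilon/2 .
\]

Let \(X\) be a new input. By Lemma 2, the probability that \(X\) contains the track of a record with \(\Phi=1\) and \(\Psi=0\) is at most \(4N^2\|\Psi-\Phi\|^2\). By Lemma 3, the probability that it contains an inadmissible or unsafe track is at most \(\epsilon/2\). If neither happens, every call of \(P\) on \(X\) is matched by a call of \(P'\) with the same history and piece. The traces are then equal, and so are the outputs.

It remains to count the work. There are \(2^{O(s)}\) forks, examples, and routines. Every matrix \(\hat C\) is supported on the \(2^{O(s)}\) coordinates met in the sample. A basis vector of \(W_{j,\nu}\) is stored by its values on short records and by the coefficients of its residuals in the bases for \(j+1\). These coefficients can be rounded to \(2^{O(s)}\) bits while keeping the bases nearly orthonormal and staying within the error allowed in Lemma 4. We take \(W_{j,\nu}\) to be the exact span of the rounded vectors.

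Thus \(\hat\Phi\), its residuals, and the functions \(\Psi_M\) are given by acyclic weighted automata of size \(2^{O(s)}\) that read records. Their inner products are computed by dynamic programming on pairs of automaton states. The total time is \(2^{O(s)}=2^{O(d^2\Lambda)}\). This completes the proof.

## VII. SOME PROGRAMS THAT ARE HARD TO INFER

Some error must be allowed in Theorem 3. A regular program with \(O(k)\) components can copy its input, except that it exchanges the two halves of the pair reached by \(k\) CDR moves. By Lemma 2, a random example distinguishes it from the identity with probability at most \(4N^22^{-k}\).

The shape of the examples is also essential. Represent a word of length \(L\) by a list whose elements are atoms for 0 and pairs of atoms for 1, ending in a further atom. For each state \(q\) of a finite automaton with transition function \(\delta\), write

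```
(Fq X) = (COND ((ATOM X)        eq)
               ((ATOM (CAR X))  (Fδ(q,0) (CDR X)))
               (T               (Fδ(q,1) (CDR X))))
```

Here `eq` is \(X\) if \(q\) accepts, and otherwise it is \((\mathrm{CONS}(G\,X)(G\,X))\), where \((G\,X)=X\). This program is regular and everywhere defined, with \(d=1\) and \(m=2\). Inferring it from uniformly random lists of this form amounts to predicting the automaton on uniformly random words. Daniely and Vardi [3] show that this cannot be done in polynomial time if local pseudorandom generators with polynomial stretch exist.

Finally, the second time bound in Theorem 3 cannot be made polynomial under a standard assumption. Pseudorandom functions computable by branching programs of polynomial size exist, for example, under the decisional Diffie–Hellman assumption [18], [19].

**Theorem 4:** Suppose that such pseudorandom functions exist. Then no algorithm running in time polynomial in \(n,m,N,1/\epsilon\), and printing programs that run in polynomial time, has the guarantee of Theorem 3 for unrestricted predicates.

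**Proof:** Let \(L=2^{k+1}\) and \(N=L^2\). For each address of length at most \(k\), let one bit tell whether the input has a pair there. Pad these bits to length \(L\). Take a layered branching program, of length independent of the key, for a pseudorandom Boolean function of them.

Give each vertex of the branching program a component. It reads its bit by applying ATOM to the successive prefixes of the address. It then returns \((\mathrm{CONS}(F\,X)(G\,X))\), where \(F\) belongs to the next vertex and \((G\,X)=\mathrm{NIL}\). The two final vertices return NIL and (NIL · NIL). All leaves are NIL and no component is called on a CAR or CDR, so the program is regular. It is everywhere defined, \(n\) and \(m\) are polynomial in \(L\), and its output encodes just the value of the function.

We claim that, after polynomially many examples, a new input has new bits with probability \(1-o(1)\). The bits describe the root view \(\nu\) for \(d=k\). By (10) in the Appendix, \(R(\nu)\) is at most a constant times the number of open leaves of \(\nu\). Hence the distribution of \(\nu\) is bounded by a constant times its distribution in a tree with a spine of length \(k+1\).

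In that tree the subexpressions beside the first \(k/2\) moves are independent, and each has on average \(1/2\) pair at each level. Fix \(K\), and apply the law of large numbers to a sufficiently large fixed number of their levels. It follows that \(\nu\) has at least \(Kk\) pairs with probability \(1-o(1)\). Any one such view has probability at most \(4N^22^{-Kk}\). Taking \(K\) large proves the claim.

Now run the supposed algorithm with \(\epsilon=1/10\), using an oracle to label its examples. Test its program on a new input, cutting off both computations at their time bounds. For a pseudorandom oracle the test succeeds with probability at least \(4/5\). For a truly random oracle it succeeds with probability at most \(1/2+o(1)\), by the claim. This distinguishes the two and completes the proof.

## VIII. DISCUSSION

With bounded predicates and polynomially bounded outputs, everywhere-defined regular programs can be inferred from random examples in polynomial time. The same programs appear to be intractable when their examples are lists. The difference is expressed by Theorem 1: a computation is unlikely to travel far into a random S-expression unless it is prepared to follow many paths, and those paths can then be compared.

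Regularity was used only in Lemma 1. Theorem 3 therefore holds for semiregular programs as well, if their traces are supplied with the examples.

The exponents have not been optimized, and the algorithm is not offered as a practical system. Its running time depends on a worst-case bound \(m\) for the output, which is exponential for some programs. It remains open whether this dependence can be removed when outputs are given with shared subexpressions, and whether the printed program can be made regular and nearly as small as the target. The EQUAL predicate and additional variables, both raised in [1], lie outside the present method.

## APPENDIX
### ESTIMATES FOR UNIFORM S-EXPRESSIONS

**Proof of Lemma 2:** By the total progeny formula [20], \(o\ge1\) independent coin-tossing expressions have \(T\) nodes altogether with probability

\[
\theta(o,T)=\frac oT\binom{T}{(T-o)/2}2^{-T}.
\]

A coin-tossing expression conditioned to have \(N\) atoms is uniform. If \(\pi\) has \(p\le N-1\) pairs and \(o\ge1\) open leaves, it follows that

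\[
R(\pi)=\frac{\theta(o,T)}{\theta(1,2N-1)},\qquad T=2(N-1-p)+o. \tag{10}
\]

In the remaining cases the numerator is replaced by 1 if \(o=0\) and \(p=N-1\), and by 0 otherwise. The denominator has order \(N^{-3/2}\) and is at least \(1/(4N^2)\). Since \(T<2N\), Hoeffding's inequality gives

\[
R(\pi)\le4N^2e^{-o^2/(4N)}. \tag{11}
\]

For the lower bound, use \(\binom Tk\ge2^{TH(k/T)}/(T+1)\), where the binary entropy satisfies \(H(y)\ge4y(1-y)\). This gives

\[
R(\pi)\ge\theta(o,T)\ge\frac{2^{-o^2/T}}{T(T+1)} .
\]

If \(p\le N/2\) and \(1\le o\le2b\), then \(T\ge N-1\) and \(o^2/T=O(\Lambda)\). This completes the proof.

**Proof of Lemma 3:** Put \(a=1/(8d)\) and \(\tau=a^2/2\). In a coin-tossing expression made open at depth \(i\), give each pair the factor \(1+\tau\) and each open leaf the factor \(1+y_0\). Let \(1+y_i\) be the expected product. Then

\[
y_{i+1}=y_i+\tfrac12y_i^2+\tfrac12\tau(1+y_i)^2 .
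\]

While \(|y_i|\le a\), the increment lies between 0 and \(a^2\). For \(y_0\in\{0,-a\}\) and \(i\le d+1\), we therefore have \(y_i\le y_0+a/4\).

Under \(\mu\), the pattern of a track of length \(h\) consists of \(h\) pairs on the path and \(h+1\) independent expressions, made open at depth \(d\) or \(d+1\). Let \(p\) and \(o\) count its pairs and open leaves. The two values of \(y_0\) give

\[
\mathbb E_\mu(1+\tau)^p\le e^{a(h+1)},\qquad
\mathbb E_\mu\bigl[(1+\tau)^p(1-a)^o\bigr]\le1. \tag{12}
\]

An input with \(N\) atoms has at most \(N\) depths. The expected number of its nodes with tracks in a given set is the sum of \(\mu R\) over that set. If some track is inadmissible or unsafe, then some node has a track of one of the following four kinds.

1) *Its pattern has \(o>b\).* By (11), the expected number is at most \(4N^3e^{-C_4^2\Lambda/4}\).

2) *Its pattern has \(o\le b\) and \(p>N/4\).* This includes \(o=0\), for then \(p=N-1\). By (12), the expected number is at most \(4N^3\exp(-\tau N/8+2ab)\).

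3) *Its last leg or remainder is not small.* By (3), this final part is distributed under \(\mu\) as a track of length at most \(\ell\). By (12), the expected number is at most \(8N^3\exp(-\tau s/2+a(\ell+1))\).

4) *Its last view is unsafe.* The expected number is zero in the bounded case, and at most \(4N^3n2^{-d}\) in the general case.

Here \(\tau=1/(128d^2)\) and \(a\ell=2t\). The four bounds are each at most \(\epsilon/8\), by the choices of \(C_4\), \(C_6\), \(C_5\), and \(C_3\), respectively. This completes the proof.
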